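# A Short Proof of the Downlink Bound for Stochastic Federated Learning with Bi-Directional Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the downlink cost of stochastic federated learning (FL) under minimal random coding (MRC). The main theorem of Egger et al. (2025a) bounds, with high probability, the KL-divergence between the updated global model and a client's prior. Most of its proof is spent estimating the bias of MRC. We show that no such estimate is needed. By Jensen's inequality, the mean of a bit sent through MRC lies between the prior and the posterior, and one application of Hoeffding's inequality then gives the theorem. The resulting bound has no bias terms, no unspecified constants and one hypothesis fewer. The same argument applies when parameters are coded in blocks.

## 1 Introduction

In stochastic FL, clients and a federator train a distribution over model parameters and exchange samples from it. MRC (Havasi et al., 2019) makes this exchange cheap: both ends generate the same candidates from a shared prior, and only the index of one candidate is sent. Isik et al. (2024) used this idea on the uplink, and the BiCompFL scheme of Egger et al. (2025a) uses it in both directions.

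The downlink cost is governed by the KL-divergence between the new global model and the receiver's prior. The global model is built from MRC samples, which are biased when the number of candidates is finite. To bound the divergence, Egger et al. (2025a, Theorem 1) first control this bias. They derive a binomial formula for the output law, split it using a Chernoff bound, and expand the result in power series in four cases.

This raises a question: *does the downlink bound require an estimate of the bias?* It does not. The bias always points toward the prior and never carries the mean past it, so it cannot increase the mean's distance from that prior.

### 1.1 Contributions

- We prove the downlink bound at full strength. The analysis of MRC reduces to one chain of inequalities, $p=\mathbb E T\le\mathbb E f(T)\le f(\mathbb E T)=q$.
- We remove both bias terms and the hypothesis that the priors exceed their maximal spread. The bound holds for all receivers simultaneously, under private or global shared randomness.
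- Separately from the main proof, we extend the bound to block coding and derive a short, explicit estimate of the bias.

## 2 Preliminaries: Stochastic FL with MRC

Following Egger et al. (2025a, Section 5), we consider one Bernoulli parameter in one iteration. We write $[n]=\{1,\dots,n\}$ and
$$
\mathrm d_{\rm KL}(x\Vert p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p},\qquad 0\ln 0=0 .
$$

**Stochastic Compression by MRC.** Given a prior $p$ and a posterior $q$, draw $n_{\rm IS}\ge1$ independent candidates from $\mathrm{Ber}(p)$. Candidates equal to one and to zero receive the respective weights
$$
a=\frac qp,\qquad b=\frac{1-q}{1-p}.
$$
The output is a candidate selected with probability proportional to its weight. If all weights vanish, which requires $q\in\{0,1\}$, any candidate may be returned.

**Stochastic FL.** Client $j\in[n]$ has a prior $p_j\in[0,1]$ and, after local training, a posterior $q_j\in[0,1]$. These numbers are treated as fixed and satisfy
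$$
|q_j-p_j|\le\rho,\qquad |p_i-p_j|\le\zeta\qquad\text{for all } i,j\in[n]. \tag{1}
$$
Client $j$ sends $n_{\rm UL}$ MRC outputs $Y_{j,1},\dots,Y_{j,n_{\rm UL}}$. The federator forms the estimates and the global model
$$
\hat q_j=\frac1{n_{\rm UL}}\sum_{\ell=1}^{n_{\rm UL}}Y_{j,\ell},\qquad \theta=\frac1n\sum_{j=1}^n\hat q_j .
$$
Each index $\ell$ uses fresh randomness, so the vectors $(Y_{j,\ell})_{j\in[n]}$ are independent across $\ell$. We assume no independence across clients. In particular, they may share their candidates, as they do under global randomness.

**Concentration.** Besides Jensen's inequality, we use one published result (Hoeffding, 1963). If $\bar Z$ is the average of $K$ independent random variables with values in $[0,1]$, then for every $\varepsilon>0$,
$$
\Pr\big(|\bar Z-\mathbb E\bar Z|>\varepsilon\big)\le 2e^{-2K\varepsilon^2}. \tag{2}
$$

## 3 Theoretical Results

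**Communication Cost.** Fix $\delta'\in(0,1)$ and set
$$
\varepsilon=\sqrt{\frac{\ln(2/\delta')}{2n_{\rm UL}}},\qquad m_i=\min\{p_i,1-p_i\}.
$$
Theorem 1 of Egger et al. (2025a) assumes (1) and $p_j>\zeta$ for all $j$. It states that, for a given $i$, with probability at least $1-\delta'$,
$$
\mathrm d_{\rm KL}(\theta\Vert p_i)\le\frac{2}{n\,m_i}\sum_{j=1}^n\big(B_j+\varepsilon+\rho+\zeta^2\big). \tag{3}
$$
Here $B_j\ge0$ is the allowance for the bias of MRC,
$$
B_j=\frac{\Delta_j'}{n_{\rm IS}^2}+\mathcal O\!\left((\Delta_j+\Delta_j^2)\sqrt{\frac{6(p_i+\zeta)\log(2n_{\rm IS})}{n_{\rm IS}}}\right),
$$
where the $\mathcal O$-term is read as a nonnegative error and
$$
\Delta_j=\frac{q_j}{p_j-\zeta}-\frac{1-q_j}{1-p_j+\zeta},\qquad
\Delta_j'=q_j\left(\frac{p_j+\zeta}{q_j}+\frac{1-p_j+\zeta}{1-q_j}\right).
$$
Their proof ends in a variant of (3) whose summand is $(B_j+\varepsilon+\rho+\zeta)^2$. (That display has $n_{\rm IS}$ in place of $n_{\rm UL}$ inside $\varepsilon$. This is a misprint, since the average runs over $n_{\rm UL}$ samples.) We prove both forms with $B_j$ replaced by zero.

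**Theorem 1.** *Assume (1), and let $n_{\rm IS}\ge1$ be arbitrary. With probability at least $1-\delta'$, every $i\in[n]$ with $0<p_i<1$ satisfies*
$$
\mathrm d_{\rm KL}(\theta\Vert p_i)\le\min\left\{\frac{(\varepsilon+\rho+\zeta)^2}{p_i(1-p_i)},\ \frac{2\,(\varepsilon+\rho+\zeta^2)}{m_i}\right\}.
$$

The second bound implies (3), because $B_j\ge0$. The first implies the squared variant, because also $p_i(1-p_i)\ge m_i/2$. For $p_i\in\{0,1\}$ the original bounds are infinite, so no case is lost. The proof is in Appendix A.

**Shared Randomness.** The original proof applies Hoeffding's inequality to each client at level $\delta'$ and then uses all $n$ events, which calls for a union bound. We apply it once, to the global model, and obtain the stated confidence directly. Under private randomness all $n\,n_{\rm UL}$ bits are independent, so the same proof allows $\varepsilon/\sqrt n$ in place of $\varepsilon$.

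**Blocks and Accuracy.** BiCompFL codes blocks of parameters jointly, whereas (3) concerns scalar coding. Proposition 1 in Appendix B shows that Theorem 1 also holds for each coordinate of a block.

Although $n_{\rm IS}$ does not enter Theorem 1, it still determines how faithfully the uplink conveys the posteriors. Proposition 2 in Appendix B bounds the scalar bias by an explicit multiple of $1/n_{\rm IS}$.

## 4 Related Work

The selection rule of MRC is sampling importance resampling (Rubin, 1987). Chatterjee and Diaconis (2018) related the sample size of importance sampling to the KL-divergence. Bias bounds of order $1/n_{\rm IS}$ for self-normalized importance sampling are classical; see Agapiou et al. (2017).

The model and the downlink theorem are due to Egger et al. (2025a). We retain the outer steps of their argument: a triangle inequality, Hoeffding's inequality and a quadratic upper bound on the divergence. Our comparisons refer to their arXiv version, which contains the only proof of the theorem that we have seen. The full text of the conference version (Egger et al., 2025b) was not available to us.

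That resampling does not overshoot its target is known for general distributions. Phan et al. (2026, Theorem 2) show that the output law has no larger KL-divergence from the proposal than the target has. Shin et al. (2026, Section 4.2) show that the selected importance weight is stochastically dominated by its law under the target. On two points, this is the upper inequality in (4) below. Kurennoy et al. (2026) use related orderings to compare resampling with Metropolis–Hastings.

We therefore do not claim the statement of Lemma 1 as new. Our contribution is to use it in place of the bias analysis, with a direct proof that also covers coordinates of blocks. None of these general results is used in our proofs.

## 5 Conclusion

The downlink bound for BiCompFL follows from the concavity of one function and a single concentration inequality. It depends on the local progress, the priors and the number of uplink samples, and it holds uniformly in the number of MRC candidates. Like the original theorem, it concerns one iteration and takes the spread $\zeta$ of the priors as given.

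## Appendix A: Proofs and Intermediate Results

This appendix contains the entire proof of Theorem 1, starting with its only lemma.

**Lemma 1.** *Let $Y$ be the output of MRC with prior $p$ and posterior $q$. Then $\mathbb EY$ lies between $p$ and $q$.*

*Proof.* Exchanging the symbols $0$ and $1$ if necessary, assume $p\le q$. If $p\in\{0,1\}$, then $Y=p$. If $q=1$, then $Y=1$ whenever the first candidate is $1$, so $p\le\mathbb EY\le q$. In the remaining case $0<p\le q<1$, the weights satisfy $a\ge b>0$.

Let $T$ be the fraction of ones among the candidates, so that $\mathbb ET=p$. Given the candidates, $Y=1$ with probability $f(T)$, where
$$
f(t)=\frac{at}{at+b(1-t)},\qquad 0\le t\le1 .
$$
This function has three properties:

- $f(t)\ge t$, since the denominator is at most $a$.
- $f$ is concave, since $f'(t)=ab/(b+(a-b)t)^2$ is nonincreasing.
- $f(p)=q$, since $ap=q$ and $b(1-p)=1-q$.

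Jensen's inequality therefore gives
$$
p=\mathbb ET\le\mathbb Ef(T)\le f(\mathbb ET)=q, \tag{4}
$$
and $\mathbb Ef(T)=\mathbb EY$. ∎

*Proof of Theorem 1.* The model $\theta$ is the average of the $n_{\rm UL}$ independent variables $\frac1n\sum_jY_{j,\ell}\in[0,1]$. By (2), the event $|\theta-\mathbb E\theta|\le\varepsilon$ has probability at least $1-\delta'$. We work on this event, which does not depend on $i$.

By Lemma 1 and (1), each $\mathbb EY_{j,\ell}$ is within $\rho$ of $p_j$, and hence within $\rho+\zeta$ of $p_i$. The same holds for their average $\mathbb E\theta$, so
$$
u:=|\theta-p_i|\le\varepsilon+\rho+\zeta. \tag{5}
$$
Using $\ln x\le x-1$,
$$
\mathrm d_{\rm KL}(\theta\Vert p_i)\le\frac{\theta^2}{p_i}+\frac{(1-\theta)^2}{1-p_i}-1=\frac{u^2}{p_i(1-p_i)}. \tag{6}
$$
Together, (5) and (6) give the first bound.

For the second, let $M=\max\{p_i,1-p_i\}$. Then $u\le M$, $2M\ge1$ and $p_i(1-p_i)=m_iM$. We have
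$$
u^2-\zeta^2=(u-\zeta)(u+\zeta)\le2M(\varepsilon+\rho).
$$
Indeed, this is trivial if $u\le\zeta$, and otherwise it follows from (5) and $u+\zeta\le2u\le2M$. Hence $u^2\le2M(\varepsilon+\rho+\zeta^2)$, and (6) gives the second bound. ∎

## Appendix B: Blocks and Accuracy

Neither result below is needed for Theorem 1.

In block MRC, the prior and posterior are products $P=\bigotimes_e\mathrm{Ber}(p_e)$ and $Q=\bigotimes_e\mathrm{Ber}(q_e)$. Independent candidates $X_1,\dots,X_{n_{\rm IS}}\sim P$ are drawn, and $X_k$ is selected with probability proportional to $Q(X_k)/P(X_k)$.

**Proposition 1.** *Suppose that all $p_e,q_e$ lie in $(0,1)$, and let $Y$ be the output of block MRC. Then $\mathbb EY_e$ lies between $p_e$ and $q_e$ for every coordinate $e$. Consequently, Theorem 1 holds under block coding for any fixed coordinate satisfying (1).*

*Proof.* Fix $e$, assume $p_e\le q_e$ by symmetry, and define $a$, $b$ and $f$ from $(p_e,q_e)$. The weight of $X_k$ is $aV_k$ if $X_{k,e}=1$ and $bV_k$ otherwise, where $V_k>0$ is the likelihood ratio of its other coordinates. Put
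$$
T=\frac{\sum_kV_kX_{k,e}}{\sum_kV_k}\in[0,1].
$$
Given the candidates, $Y_e=1$ with probability $f(T)$. Since $P$ is a product, $(V_k)_k$ is independent of $(X_{k,e})_k$, so $\mathbb ET=p_e$. Thus (4) applies unchanged, and so does the proof of Theorem 1. ∎

**Proposition 2.** *Let $Y$ be the output of scalar MRC with $p,q\in(0,1)$, and let $\Delta=a-b$. Then*
$$
|\mathbb EY-q|\le\big(|\Delta|+\Delta^2\big)\frac{p(1-p)}{n_{\rm IS}} .
$$

*Proof.* Define $T$ and $f$ as in Lemma 1, without assuming $p\le q$. Let $D=aT+b(1-T)=1+\Delta(T-p)$. Using $q=ap$ and $1-q=b(1-p)$,
$$
f(T)-q=\frac{ab\,(T-p)}{D}=ab\,(T-p)-\frac{ab\,\Delta\,(T-p)^2}{D}.
$$
The first term on the right has mean zero. Since $D\ge\min\{a,b\}$ and $\min\{a,b\}\le1$, we have $ab/D\le\max\{a,b\}\le1+|\Delta|$. Taking expectations and using $\mathbb E(T-p)^2=p(1-p)/n_{\rm IS}$ proves the claim. ∎

Proposition 2 implies the bias estimate of Egger et al. (2025a, Lemma 2), read with $|\Delta|$ in place of $\Delta$. It replaces their rate $\sqrt{\log(2n_{\rm IS})/n_{\rm IS}}$ by the classical rate $1/n_{\rm IS}$.
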